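# SVM Soft Margin Classifiers: Linear Programming without Mercer's Condition

Claude

*Autonomous unpublished manuscript*

The linear programming support vector machine is a convex problem for every kernel, but its error analysis passes through the quadratic programming SVM and so assumes a Mercer kernel. We ask what this assumption is needed for. For any continuous kernel and a slowly growing trade-off parameter, we show that the algorithm is universally consistent exactly when the kernel reverses the sign of no nonzero measure of total mass zero. Because of the offset, some negative definite kernels pass this test. Such kernels exist exactly on the compact spaces that embed in a line. In two or more dimensions, radial kernels that are not conditionally positive definite fail, as do all sigmoid kernels. For symmetric matrices the test is co-NP-complete. What Mercer's condition does provide is a larger range for the trade-off parameter. With $m$ samples, the sharp limit on its growth is of order $\sqrt m$ for general kernels and of order $m$ for Mercer kernels.

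## 1 Introduction

The linear programming support vector machine (LP-SVM) of Vapnik (1998) replaces the Hilbert space penalty of the quadratic programming machine (QP-SVM) by a sum of coefficients. Its convexity does not depend on the kernel. For this reason, schemes of this type are often recommended for indefinite or nonsymmetric similarity functions (Graepel et al. 1999; Mangasarian 2000; Alabdulmohsin et al. 2014). Wu and Zhou (2005) proved convergence of the LP-SVM for Mercer kernels. This paper determines for which continuous kernels it converges.

Let $X$ be a compact metric space, $Y=\{1,-1\}$ and $Z=X\times Y$. By a *kernel* we mean any continuous function $K:X\times X\to\mathbb R$, and we write $K_t=K(\cdot,t)$. A symmetric positive semidefinite kernel is a *Mercer kernel*, and $\mathcal H_K$ then denotes its reproducing kernel Hilbert space.

Given a sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$, put $\mathcal E_{\mathbf z}(f)=\frac1m\sum_i(1-y_if(x_i))_+$. The LP-SVM with parameter $C>0$ solves

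$$
\mathcal L_{\mathbf z}(C):=\min_{\alpha\in\mathbb R_+^m,\ b\in\mathbb R}\Big\{\mathcal E_{\mathbf z}(f)+\frac1C\sum_{j=1}^m\alpha_j\Big\},\qquad f=\sum_{j=1}^m\alpha_jy_jK_{x_j}+b. \tag{1.1}
$$

Let $f_{\mathbf z}$ be a minimizer. Our results hold for every measurable choice of it. The classifier is $\operatorname{sgn}(f_{\mathbf z})$, with $\operatorname{sgn}(0)=1$.

Two features of (1.1) matter here. First, each coefficient must carry the sign of its label. The hypothesis set is therefore a cone, and density of the span of the $K_t$ does not make this cone large. Wu and Zhou dealt with this by a stepping stone: the QP-SVM solution lies in the cone, and its coefficient sum can be bounded. That argument needs a Mercer kernel. Second, the offset $b$ is free. We shall see that this one parameter can compensate for infinitely many negative eigenvalues.

The sample is drawn independently from a Borel probability measure $\rho$ on $Z$. Write $\mathcal R(f)=\rho\{\operatorname{sgn}(f)(x)\ne y\}$, and let $f_c$ be the Bayes rule. The LP-SVM with parameters $C=C_m$ is *universally consistent* if $\mathcal R(f_{\mathbf z})\to\mathcal R(f_c)$ in probability for every $\rho$. Our goal is to find the kernels and the sequences $C_m$ for which this holds.

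## 2 Main Results

The QP-SVM is universally consistent when $\mathcal H_K$ is dense in $C(X)$ (Steinwart 2002). For its version without offset, Zhang (2004) showed that $C_m\to\infty$ and $C_m=o(m)$ suffice. For the LP-SVM, Wu and Zhou (2005) derived learning rates from approximation and covering number assumptions on $\mathcal H_K$.

General kernels were studied by Wu and Zhou (2008), Xiao and Zhou (2010), and Shi et al. (2011), with coefficients of free sign and under assumptions linking the distribution to the kernel. Balcan et al. (2008) used labels times nonnegative weights to define when a similarity function is good for a given distribution. These works give sufficient conditions for learning. They do not identify the kernels for which (1.1) succeeds on every distribution.

For a finite signed Borel measure $\nu$ on $X$, with Jordan decomposition $\nu_+-\nu_-$, set

$$
g_\nu(t)=\int_XK(x,t)\,d\nu(x),\qquad J(\nu)=\int_X g_\nu\,d\nu .
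$$

We call $\nu$ *balanced* if $\nu(X)=0$.

**Definition 2.1.** The kernel $K$ *reverses* $\nu$ if $g_\nu\le0$ holds $\nu_+$-almost everywhere and $g_\nu\ge0$ holds $\nu_-$-almost everywhere. It is *non-reversing* if it reverses no nonzero balanced measure.

The notion is adapted from matrix theory. A matrix reverses the sign of no nonzero vector exactly when its principal minors are all positive (Fiedler and Pták 1962; Gale and Nikaido 1965). Such matrices are called P-matrices. Our restriction to balanced measures reflects the offset.

**Theorem 1.** *For any kernel $K$ the following are equivalent.*

(a) *$K$ is non-reversing.*

(b) *Whenever $C_m\to\infty$ and $C_m=O(\sqrt m)$, we have $\mathcal R(f_{\mathbf z})\to\mathcal R(f_c)$ almost surely for every $\rho$.*

(c) *The LP-SVM is universally consistent for some sequence $C_m=o(\sqrt{m/\log m})$.*

A reversed measure has $J(\nu)\le0$. For a Mercer kernel $J(\nu)=\|g_\nu\|_K^2$, so (a) says that $J(\nu)>0$ for every nonzero balanced $\nu$. Such Mercer kernels are called *characteristic* (Sriperumbudur et al. 2010). Adding an antisymmetric kernel does not change $J$. Hence a characteristic kernel stays non-reversing after an arbitrarily large antisymmetric perturbation.

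Next we show that the range in (b) is optimal, and that Mercer's condition squares it.

**Theorem 2.** *Let $C_m\to\infty$.*

(i) *The LP-SVM is universally consistent for every $X$ and every non-reversing kernel if and only if $C_m=O(\sqrt m)$.*

(ii) *It is universally consistent for every $X$ and every non-reversing Mercer kernel if and only if $C_m=O(m)$.*

Theorems 1 and 2 will be proved in Section 5. They assume no smoothness and no covering number bound.

Now consider symmetric kernels. If the offset is removed from (1.1), a symmetric kernel must be Mercer for universal consistency to hold (Remark 3.2). With the offset, one might expect the requirement to be *conditional positive definiteness*, meaning $J(\nu)\ge0$ for balanced $\nu$. This would allow Gram matrices at most one negative eigenvalue. In fact all their eigenvalues can be negative.

**Theorem 3.** (i) *There is a non-reversing kernel $K$ on $X$ with $-K$ Mercer if and only if $X$ is homeomorphic to a subset of $\mathbb R$. On $[1,2]$ one may take*

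$$K(x,t)=-\frac1{x+t}.$$

(ii) *Let $X=[1,2]^n$, and write $x=(x^1,x')$ and $s=x^1+t^1$. The analytic symmetric kernel*

$$
K(x,t)=\frac1{s-1}\Big(\frac{e^{-|x'-t'|^2}}{s}-1\Big) \tag{2.1}
$$

*is non-reversing, and it is strictly negative definite on every line parallel to the first axis. In particular, no finite rank correction makes it a Mercer kernel.*

Invariance under Euclidean motions rules out this behavior.

**Theorem 4.** *Let $n\ge2$ and $K(x,t)=\phi(|x-t|)$ on $\mathbb R^n$, with $\phi$ continuous. Then $K$ is non-reversing on every closed ball if and only if $J(\nu)>0$ for every nonzero balanced $\nu$ of compact support.*

*If $K$ is not conditionally positive definite, there are $c>0$ and a distribution $\rho$ such that, almost surely,*

$$
\mathcal R(f_{\mathbf z})\ge c\qquad\text{for all } m \text{ and all } C>0. \tag{2.2}
$$

*Here $\mathcal R(f_c)=0$, the two classes are at positive distance, and the marginal of $\rho$ has a compactly supported $C^\infty$ density.*

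**Example.** Let $K(x,t)=\tanh(a\,x\cdot t+a_0)$ with $a\ne0$, on a ball about the origin in $\mathbb R^n$, $n\ge2$. The indefiniteness of this sigmoid kernel is well known (Smola et al. 2001). We claim that (2.2) occurs for all $a$ and $a_0$.

The Taylor series $\sum c_ku^k$ of $\tanh(au+a_0)$ has a finite radius of convergence, and the function has no real singularity. By Pringsheim's theorem, $c_k<0$ for some $k\ge1$. On a regular $2k$-gon of radius $\varepsilon$ about the origin, the Gram matrix is circulant. The balanced vector $((-1)^j)_j$ is an eigenvector, with eigenvalue

$$
\sum_{j=0}^{2k-1}(-1)^j\tanh\big(a\varepsilon^2\cos(\pi j/k)+a_0\big)=2^{2-k}k\,c_k\,\varepsilon^{2k}+O(\varepsilon^{2k+2}).
$$

This is negative for small $\varepsilon$, so Lemma 3.2 below applies.

For general symmetric kernels, no efficiently checkable criterion can replace Definition 2.1 unless P = NP.

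**Theorem 5.** *It is co-NP-complete to decide whether a symmetric rational matrix, viewed as a kernel on a finite set, is non-reversing. This remains true for matrices with exactly one negative eigenvalue.*

Coxson (1994) proved that recognizing P-matrices is co-NP-complete. Symmetric P-matrices, however, are just the positive definite ones. The hardness in Theorem 5 is thus caused by the offset. Theorems 3–5 will be proved in Section 6.

**Remark 2.1.** The necessity of (a) is proved only for the parameters in (c). Lemma 3.2 gives failure for all parameters under the stronger assumption of a strict reversal on a finite set. The counterexample for Theorem 2(i) is not symmetric, and we do not know whether a symmetric one exists.

## 3 Duality

We replace the stepping stone by an argument on the dual program. For $\beta\in\mathbb R^m$ put $\nu_\beta=\sum_i\beta_iy_i\delta_{x_i}$ and $g_\beta=g_{\nu_\beta}$.

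**Lemma 3.1.** *Suppose that*

$$
0\le\beta_i\le\frac1m,\qquad\sum_{i=1}^m\beta_iy_i=0. \tag{3.1}
$$

*Then every $f$ as in (1.1) satisfies*

$$
\mathcal E_{\mathbf z}(f)+\frac1C\sum_j\alpha_j\ \ge\ \sum_i\beta_i+\sum_j\alpha_j\Big(\frac1C-y_jg_\beta(x_j)\Big). \tag{3.2}
$$

*Moreover, $\mathcal L_{\mathbf z}(C)$ is the maximum of $\sum_i\beta_i$ subject to (3.1) and*

$$
y_jg_\beta(x_j)\le 1/C,\qquad j=1,\dots,m. \tag{3.3}
$$

*Proof.* We have $\mathcal E_{\mathbf z}(f)\ge\sum_i\beta_i(1-y_if(x_i))$, and expanding $f$ gives (3.2). The second statement is strong duality for the feasible and bounded linear program (1.1). □

Multiplying (3.3) by $\beta_j$ and summing, we see that a dual solution satisfies

$$
J(\nu_\beta)\le\mathcal L_{\mathbf z}(C)/C\le1/C. \tag{3.4}
$$

Let $\mathcal E(f)=\int(1-yf(x))_+\,d\rho$, so that $\mathcal E(f_c)=2\mathcal R(f_c)$.

**Proposition 3.1.** *If $K$ is non-reversing and $C_m\to\infty$, then almost surely $\limsup_m\mathcal L_{\mathbf z}(C_m)\le\mathcal E(f_c)$.*

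*Proof.* Almost surely the empirical measures $\rho_m$ converge weakly to $\rho$. Fix a sample sequence for which they do. For each $m$ take a dual solution $\beta$, and put $\lambda_m=\sum_i\beta_i\delta_{z_i}$. Then $\lambda_m\le\rho_m$ and $\lambda_m(Z)=\mathcal L_{\mathbf z}(C_m)$.

Pass to a subsequence along which these masses tend to their upper limit and $\lambda_m$ converges weakly to a measure $\lambda$. Testing against nonnegative continuous functions gives $0\le\lambda\le\rho$. Define $\lambda^\pm(B)=\lambda(B\times\{\pm1\})$ and $\nu=\lambda^+-\lambda^-$. The measure $\nu$ is the weak limit of the $\nu_\beta$, so it is balanced.

Fix $j$ and let $m\to\infty$ in (3.3). This gives $y_jg_\nu(x_j)\le0$. The closed set $\{(x,y):yg_\nu(x)\le0\}$ therefore has $\rho_m$-measure one for every $m$, and hence has $\rho$-measure one. Since $\nu_\pm\le\lambda^\pm$ and $\lambda\le\rho$, the kernel reverses $\nu$. So $\nu=0$, that is, $\lambda^+=\lambda^-$. With $B=\{f_c=1\}$ we conclude that

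$$
\lambda(Z)=2\lambda^-(B)+2\lambda^+(X\setminus B)\le2\mathcal R(f_c).\qquad\square
$$

**Remark 3.1.** Duality also extends the stepping stone estimate itself. Let $K=S+A$, with $S$ Mercer and $A$ antisymmetric. Let $f=f^*+b$ with $f^*\in\mathcal H_S$, and write $\mathcal L=\mathcal L_{\mathbf z}(C)$. By (3.4),

$$
\mathcal L\le\mathcal E_{\mathbf z}(f)+\int f^*d\nu_\beta\le\mathcal E_{\mathbf z}(f)+\|f^*\|_S\sqrt{\mathcal L/C}.
$$

Hence $\mathcal L\le(1+\eta)\{\mathcal E_{\mathbf z}(f)+\|f^*\|_S^2/(2\eta C)\}$ for $0<\eta\le1$. For $A=0$ this is the inequality behind Theorem 1 of Wu and Zhou (2005).

We turn to kernels that reverse a measure.

**Proposition 3.2.** *Suppose that $K$ reverses a nonzero balanced measure and $C_m=o(\sqrt{m/\log m})$. Then there is a $\rho$ with $\mathcal R(f_c)=0$ such that $\mathcal R(f_{\mathbf z})=1/2$ with probability tending to one.*

*Proof.* Scale the reversed measure so that $\nu_\pm(X)=1/2$, and put $\rho=\nu_+\otimes\delta_1+\nu_-\otimes\delta_{-1}$. Then $\mathcal R(f_c)=0$, $\mathbf E\,y=0$ and $\mathbf E\,yK(x,t)=g_\nu(t)$. Also $y_jg_\nu(x_j)\le0$ almost surely.

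Let $\bar y=\frac1m\sum_iy_i$. Take $\beta_i=1/m$ on the smaller class of the sample, and take $\beta_i$ constant on the larger class so that (3.1) holds. Then $\sum_i\beta_i=1-|\bar y|$, which equals the empirical error $\mathcal E_{\mathbf z}$ of the constant majority label. Furthermore,

$$
y_jg_\beta(x_j)\le\|K\|_\infty|\bar y|+\Big|\frac1m\sum_iy_iK(x_i,x_j)-g_\nu(x_j)\Big|.
$$

Apply Hoeffding's inequality to $\bar y$ and, conditionally on $z_j$, to the terms with $i\ne j$. By a union bound, with probability tending to one the right side is $O(\sqrt{\log m/m})$ uniformly in $j$, and so is less than $1/C_m$. By (3.2), every $\alpha\ne0$ then gives an objective value larger than $1-|\bar y|$. Thus $f_{\mathbf z}$ is constant. □

**Lemma 3.2.** *Let $p_1,\dots,p_N$ be distinct interior points of $X\subset\mathbb R^n$. Let $\nu=\sum_iv_i\delta_{p_i}$ be balanced, with $v_ig_\nu(p_i)<0$ for all $i$. Then (2.2) holds with $c=1/N$, for a distribution of the kind described in Theorem 4.*

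*Proof.* Choose $r>0$ so that the closed balls of radius $r$ about the $p_i$ are disjoint and lie in $X$, and so that

$$
v_j\sum_iv_iK(p_i+u,p_j+u')<0\qquad\text{for all } j \text{ and all } |u|,|u'|\le r.
$$

Let $\rho$ be the law of $(p_I+U,\operatorname{sgn}v_I)$, where $I$ is uniform on $\{1,\dots,N\}$ and $U$ is independent, with a smooth density supported in $\{|u|\le r\}$.

Every $f$ as in (1.1) then satisfies $\sum_iv_if(p_i+u)\le0$ for all $|u|\le r$. If all $N$ points $p_i+u$ were classified correctly, every term of this sum would be nonnegative, and those with $v_i<0$ would be positive. So for each $u$ at least one of these points is misclassified. □

**Remark 3.2.** Suppose that $b$ is fixed at zero and $K$ is symmetric but not Mercer. Take an eigenvector $v$ of a Gram matrix with a negative eigenvalue, and choose its sign so that it has a negative entry. Label its support by $\operatorname{sgn}v_i$. The same argument, with $u=0$, shows that every available $f$ misclassifies one of these points.

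## 4 Probability Inequalities

We use three standard tools. The first two can be found in Boucheron et al. (2013), and the third in Pisier (1981). Throughout, the $\sigma_i$ are independent random signs.

- *Bounded differences.* If changing one of $m$ independent arguments changes $W$ by at most $c$, then $\mathbf E\,e^{\tau(W-\mathbf EW)}\le e^{\tau^2mc^2/8}$ for all real $\tau$.
- *Contraction.* If each $\varphi_i$ is 1-Lipschitz and $T\subset\mathbb R^m$ is bounded, then $\mathbf E\sup_{u\in T}\sum_i\sigma_i\varphi_i(u_i)\le\mathbf E\sup_{u\in T}\sum_i\sigma_iu_i$.
- *Maurey's lemma.* In a Hilbert space, a convex combination of vectors of norm at most $r$ lies within $r/\sqrt k$ of an average of $k$ of them, with repetition allowed.

Let $\pi(f)=\max\{-1,\min\{f,1\}\}$. For a finite list $\mathbf t$ of points of $X$, put

$$
\mathcal F_R(\mathbf t)=\Big\{\sum_ja_jK_{t_j}+b:\ \sum_j|a_j|\le R,\ b\in\mathbb R\Big\}.
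$$

With $\mathbf x=(x_1,\dots,x_m)$, define

$$
\mathcal S_m(R)=\sup_{f\in\mathcal F_R(\mathbf x)}\big\{\mathcal E(\pi(f))-\mathcal E_{\mathbf z}(\pi(f))\big\},
$$

$$
r_m(R)=\sup_{\mathbf t\in X^{2m}}\mathbf E\sup_{f\in\mathcal F_R(\mathbf t)}\frac1m\sum_{i=1}^m\sigma_i\pi(f)(t_i).
$$

The class $\mathcal F_R(\mathbf x)$ depends on the sample. As in Cannon et al. (2002), we handle this by adding the centers of a second sample.

**Lemma 4.1.** *For $u>0$ we have $\operatorname{Prob}\{\mathcal S_m(R)>2r_m(R)+u\}\le e^{-mu^2/8}$.*

*Proof.* Put $h_f(x,y)=y\,\pi(f)(x)$, so that the hinge loss of $\pi(f)$ is $1-h_f$. Let $\mathbf z'$ be an independent copy of $\mathbf z$, and set

$$
W_\sigma=\sup_{f\in\mathcal F_R(\mathbf x,\mathbf x')}\frac1m\sum_i\sigma_i\big(h_f(z_i)-h_f(z_i')\big).
$$

Then $\mathcal S_m(R)\le\mathbf E_{\mathbf z'}W_{(1,\dots,1)}$. Exchanging $z_i$ with $z_i'$ leaves the class unchanged. So Jensen's inequality gives $\mathbf E\,e^{\tau\mathcal S_m(R)}\le\mathbf E\,e^{\tau W_\sigma}$ for $\tau>0$.

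Given both samples, $W_\sigma$ has mean at most $2r_m(R)$ and differences at most $4/m$. Therefore $\mathbf E\,e^{\tau\mathcal S_m(R)}\le\exp\{2\tau r_m(R)+2\tau^2/m\}$. Apply Markov's inequality with $\tau=mu/4$. □

**Lemma 4.2.** *We have $r_m(R_m)\to0$ in each of the following cases:*

(i) *$R_m=O(\sqrt m)$;*

(ii) *$K$ is a Mercer kernel and $R_m=O(m)$.*

*Proof.* Fix $0<\eta<1$ and $\mathbf t\in X^{2m}$, and write $R=R_m$. In case (i) use the Hilbert seminorm $\|f\|=(\frac1m\sum_{i\le m}f(t_i)^2)^{1/2}$. In case (ii) use $\|f\|=\|f\|_K$.

By uniform continuity there is a finite set $T\subset X$, depending only on $K$ and $\eta$, such that each $K_{t_j}$ equals $K_t+d_j$ with $t\in T$ and $\|d_j\|\le\eta$. We may also restrict to $|b|\le1+\|K\|_\infty R$, since larger offsets produce no new function $\pi(f)$. Thus

$$
f=h+\sum_{j=1}^{2m}a_jd_j,
$$

where $h$ is a combination of $1$ and $\{K_t\}_{t\in T}$ with coefficients $O(m)$. These functions $h$ have an $\eta$-net in the uniform norm whose size is polynomial in $m$.

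Let $k=\lceil\eta m\rceil$. By Maurey's lemma, $\sum_ja_jd_j$ lies within $R\sqrt{\eta/m}$ of an average of $k$ of the $4m$ functions $\pm Rd_j$. There are at most $\binom{4m+k}{k}\le(5em/k)^k$ such averages. Hence, up to a uniform error $\eta$, every $f$ has the form $q+v$, where $\|v\|\le R\sqrt{\eta/m}$ and $q$ belongs to a set $Q$ with

$$
\log|Q|\le\eta m\log(5e/\eta)+O(\log m).
$$

The implied constant does not depend on $\mathbf t$.

For $q\in Q$ let $W_q=\sup_v\frac1m\sum_i\sigma_i\pi(q+v)(t_i)$. By contraction and the Cauchy–Schwarz inequality, $\mathbf EW_q$ is at most $R\sqrt{\eta/m}$ in case (i), and at most $R\sqrt{\eta\|K\|_\infty}/m$ in case (ii). In both cases $\mathbf EW_q\le c\sqrt\eta$, with $c$ independent of $m$, $\eta$ and $\mathbf t$.

Each $W_q$ has differences at most $2/m$, so $\mathbf E\max_qW_q\le c\sqrt\eta+\sqrt{2\log|Q|/m}$. We obtain

$$
\limsup_{m\to\infty}r_m(R_m)\le\eta+c\sqrt\eta+\sqrt{2\eta\log(5e/\eta)}.
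$$

Let $\eta\to0$. □

For the lower bound we need a one-sided form of a known fact about random polytopes (see Litvak et al. 2005).

**Lemma 4.3.** *There are absolute constants $c_0,\gamma\in(0,1)$ with the following property. Let $d\le\gamma m$. Let $\xi_1,\dots,\xi_m$ be independent, each equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,-1\}^d$. Then with probability at least $1-e^{-2c_0^2m}$,*

$$
\max_j\ \xi_j\cdot w\ge c_0\|w\|_2\qquad\text{for all } w\in\mathbb R^d.
$$

*Proof.* Let $\varphi(u)=\min\{u_+,1\}$. By symmetry and the Paley–Zygmund inequality, there is an absolute $c_0>0$ with $\mathbf E\varphi(\xi_1\cdot w)\ge3c_0$ for every unit vector $w$. Put

$$
W=\sup_{\|w\|_2=1}\Big\{\mathbf E\varphi(\xi_1\cdot w)-\frac1m\sum_j\varphi(\xi_j\cdot w)\Big\}.
$$

Symmetrization and contraction give $\mathbf EW\le2\sqrt{d/m}$, which is at most $c_0$ when $\gamma=c_0^2/4$. By bounded differences, $W\le2c_0$ with the stated probability. On that event the average of the $\varphi(\xi_j\cdot w)$ is at least $c_0$ for every unit $w$. □

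## 5 Convergence Analysis

Comparison with $f=0$ in (1.1) shows that a minimizer has $\sum_j\alpha_j\le C$. Hence $f_{\mathbf z}\in\mathcal F_C(\mathbf x)$. Zhang (2004) proved that $\mathcal R(f)-\mathcal R(f_c)\le\mathcal E(f)-\mathcal E(f_c)$ for every measurable $f$. Following Wu and Zhou (2005), we apply this to $\pi(f_{\mathbf z})$, which has the same sign as $f_{\mathbf z}$ and no larger hinge loss. This gives

$$
\mathcal R(f_{\mathbf z})-\mathcal R(f_c)\le\mathcal S_m(C)+\big\{\mathcal L_{\mathbf z}(C)-\mathcal E(f_c)\big\}. \tag{5.1}
$$

**Proof of Theorem 1.** Assume (a), and let $C_m$ be as in (b). Lemmas 4.1 and 4.2, with the Borel–Cantelli lemma, give $\limsup_m\mathcal S_m(C_m)\le0$ almost surely. Proposition 3.1 and (5.1) now yield (b). Clearly (b) implies (c). By Proposition 3.2, (c) implies (a). □

**Proof of Theorem 2.** Sufficiency follows from the preceding proof, using the corresponding case of Lemma 4.2.

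For necessity, put $\omega_m=\sqrt m$ in case (i) and $\omega_m=m$ in case (ii), and suppose that $C_m/\omega_m$ is unbounded. We construct a kernel for which, along a subsequence, the LP-SVM behaves like a histogram rule with too many cells.

*Step 1: the distribution.* Let $X$ be the disjoint union of two copies $D$ and $D'$ of the Cantor space $\{1,-1\}^{\mathbb N}$. Give each copy its uniform measure, with mass $1/2$. On $D'$ let $y=1$. On $D$ let $y=1$ with probability $2/3$, independently of $x$. Then $f_c\equiv1$.

A *cell of level $l$* is a subset of one copy obtained by fixing the first $l$ digits. Number the level $l$ cells $B\subset D$ by the integers $\iota(B)\in[2^l,2^{l+1})$. Cells of different levels thus receive different numbers.

*Step 2: the kernel.* Let $\gamma$ be as in Lemma 4.3, and start with $\varepsilon_1=1$ and $m_0=\lceil4/\gamma\rceil$. Given $\varepsilon_k$, choose $m_k\ge2m_{k-1}$ and then $\varepsilon_{k+1}$ so that

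$$
\varepsilon_kC_{m_k}\ge k\,\omega_{m_k},\qquad\varepsilon_{k+1}=\min\Big\{\frac{\varepsilon_k}2,\frac1{4kC_{m_k}}\Big\}. \tag{5.2}
$$

It follows that

$$
\sum_{i>k}\varepsilon_i\le\frac1{2kC_{m_k}}. \tag{5.3}
$$

Define $l_k$ by $\gamma m_k/4<2^{l_k}\le\gamma m_k/2$. These levels increase strictly.

Let $S_k(x,t)$ be $1$ if $x$ and $t$ lie in the same cell of level $l_k$, and $0$ otherwise. For $x$ in a cell $B\subset D$ of level $l_k$ and $t\in D'$, let $A_k(x,t)=-A_k(t,x)$ be the $\iota(B)$-th digit of $t$. Put $A_k=0$ on $D\times D$ and on $D'\times D'$. Define

$$
K=\sum_k\varepsilon_k(S_k+A_k)\ \text{ in case (i)},\qquad K=\sum_k\varepsilon_kS_k\ \text{ in case (ii)}.
$$

The $k$-th term is continuous and bounded by $\varepsilon_k$, so both sums are kernels. The second is a Mercer kernel. In both cases $J(\nu)=\sum_k\varepsilon_k\sum_B\nu(B)^2$, where $B$ runs over the cells of level $l_k$. This is positive for $\nu\ne0$, so $K$ is non-reversing.

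From now on write $m=m_k$, $C=C_{m_k}$ and $N=2^{l_k}$, and let $k\to\infty$. Let $\mathcal B$ be the family of the $N$ cells of level $l_k$ in $D$. By (5.3) and $\sum_j\alpha_j\le C$, the function $f_{\mathbf z}$ varies by at most $1/k$ on each $B\in\mathcal B$.

*Step 3: the optimal value.* In each $B\in\mathcal B$, form as many disjoint pairs of sample points with opposite labels as possible. Let $P$ be the total number of pairs. We claim that, with probability tending to one,

$$
\mathcal L_{\mathbf z}(C)\le2P/m+o(1). \tag{5.4}
$$

Let $\beta$ be a dual solution and $u=(\nu_\beta(B))_{B\in\mathcal B}$. The total weight $\sum\beta_i$ in a cell is twice the smaller of the two class weights, plus $|\nu_\beta(B)|$. The total weight in $D'$ is $\nu_\beta(D')=-\nu_\beta(D)$. Hence

$$
\mathcal L_{\mathbf z}(C)\le2P/m+2\|u\|_1\le 2P/m+2\sqrt m\,\|u\|_2 .
$$

In case (ii), (3.4) gives $\varepsilon_k\|u\|_2^2\le1/C$. By (5.2) we get $m\|u\|_2^2\le1/k$, which proves (5.4).

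In case (i), let $\xi_j\in\mathbb R^{2N}$ consist of the first $2N$ digits of $x_j$ if $x_j\in D'$, and let $\xi_j=0$ otherwise. Define $w\in\mathbb R^{2N}$ by $w_{\iota(B)}=\varepsilon_i\nu_\beta(B)$ for the cells $B\subset D$ of level $l_i$, $i\le k$, with all other coordinates zero. Then $\|w\|_2\ge\varepsilon_k\|u\|_2$.

For $x_j\in D'$, the kernels $S_i$ make a nonnegative contribution to $g_\beta(x_j)$, because $\nu_\beta\ge0$ on $D'$. The kernels $A_i$ with $i\le k$ contribute $\xi_j\cdot w$. So (3.3) and (5.3) give $\xi_j\cdot w\le2/C$ for all $j$. By Lemma 4.3 and (5.2), with probability tending to one,

$$
\sqrt m\,\|u\|_2\le\frac{2\sqrt m}{c_0\varepsilon_kC}\le\frac2{c_0k}.
$$

This proves (5.4) in case (i).

*Step 4: the error.* The two hinge losses of $f_{\mathbf z}$ on a pair add up to at least $2-1/k$. By (5.4), the unpaired sample points therefore have total loss $o(m)$.

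Call $B\in\mathcal B$ *misleading* if it contains exactly one sample point and that point has label $-1$. The expected number of misleading cells is

$$
\frac m6\Big(1-\frac1{2N}\Big)^{m-1}\ge\frac m6\,e^{-4/\gamma}=:2c_1m.
$$

By bounded differences, there are at least $c_1m$ of them with probability tending to one. Their sample points are unpaired, so $f_{\mathbf z}\le-1/2$ at all but $o(m)$ of these points. For $k\ge3$, the function $f_{\mathbf z}$ is then negative on the whole of the corresponding cells.

Each such cell has mass $1/(2N)\ge1/m$, and adds one third of its mass to the excess error. Hence $\mathcal R(f_{\mathbf z})-\mathcal R(f_c)\ge c_1/3-o(1)$ with probability tending to one. □

## 6 Symmetric Kernels

The examples in Theorem 3 come from a weighted form of $J$. The idea is that of diagonal Lyapunov stability for matrices (Barker et al. 1978). Here the offset allows us to subtract a constant.

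**Lemma 6.1.** *Let $S$ be a characteristic Mercer kernel and let $w:X\to(0,\infty)$ be continuous. Then the following kernel is non-reversing:*

$$
K(x,t)=\frac{S(x,t)-1}{w(x)+w(t)}.
$$

*Proof.* Suppose that $K$ reverses a balanced $\nu$. By symmetry,

$$
0\ge2\int w\,g_\nu\,d\nu=\iint\big(w(x)+w(t)\big)K(x,t)\,d\nu\,d\nu=\iint S\,d\nu\,d\nu .
$$

Hence $\nu=0$. □

**Proof of Theorem 3.** On $[1,2]^n$ let $S(x,t)=e^{-|x'-t'|^2}/(x^1+t^1)$. The quantity $\iint S\,d\nu\,d\nu$ is a positive multiple of

$$
\int_0^\infty\!\!\int_{\mathbb R^{n-1}}\Big|\int e^{-ux^1+i\xi\cdot x'}d\nu(x)\Big|^2e^{-|\xi|^2/4}\,d\xi\,du .
$$

By uniqueness of the Fourier–Laplace transform, this vanishes only for $\nu=0$. Lemma 6.1 with $w(x)=x^1-1/2$ shows that (2.1) is non-reversing. When $x'=t'$, the kernel (2.1) equals $-1/(x^1+t^1)$. This is strictly negative definite, by the case $n=1$ of the same formula. That proves (ii) and the example in (i). The example transfers to any compact space that embeds in $\mathbb R$.

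Conversely, let $K$ be non-reversing with $-K$ Mercer. Suppose that $K(x,x)=K(t,t)$ for some $x\ne t$, and put $\nu=\delta_x-\delta_t$. Then $g_\nu(x)=-g_\nu(t)=J(\nu)/2\le0$, so $K$ reverses $\nu$. This contradiction shows that the continuous map $x\mapsto K(x,x)$ is injective. Since $X$ is compact, the map is an embedding into $\mathbb R$. □

For radial kernels, call a measure on $\mathbb R^n$ *odd* if reflection in some point or hyperplane carries it to its negative. Odd measures are balanced.

**Lemma 6.2.** *Let $K$ be as in Theorem 4. If $J(\nu)\ge0$ for all finitely supported odd $\nu$, then $J(\nu)\ge0$ for all compactly supported balanced $\nu$.*

*Proof.* All measures in this proof have compact support. By discretization and continuity of $K$, the hypothesis extends to all odd measures.

Put $\psi=\phi(0)-\phi$. The odd measures $\delta_x-\delta_t$ show that $\psi\ge0$. Alternating unit masses at the corners of a rectangle with sides $r$ and $s$ also form an odd measure, and they give

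$$
\psi\big(\sqrt{r^2+s^2}\big)\le\psi(r)+\psi(s).
$$

So $u\mapsto\psi(\sqrt u)$ is continuous and subadditive. By Fekete's lemma, $\psi(r)/r^2$ tends to some $c\in[0,\infty)$ as $r\to\infty$. Hence $\Phi(x):=\phi(|x|)+c|x|^2$ is $o(|x|^2)$.

Let $J_0(\nu)=\iint\Phi(x-t)\,d\nu\,d\nu$. For balanced $\nu$,

$$
J(\nu)=J_0(\nu)+2c\Big|\int x\,d\nu\Big|^2. \tag{6.1}
$$

It therefore suffices to show that $J_0(\nu)\ge0$.

Let $\omega$ be a smooth probability density of compact support, and put $\omega_R=R^{-n}\omega(\cdot/R)$. If $\mu$ and $\mu'$ are balanced, then $\mu*\mu'*\omega_R$ is an integral of second differences of $\omega_R$. It is thus $O(R^{-n-2})$ and is supported in a ball of radius $O(R)$. Consequently

$$
\int\Phi\,d(\mu*\mu'*\omega_R)\to0\qquad(R\to\infty). \tag{6.2}
$$

First let $\mu$ be balanced with $\int x\,d\mu=0$. Denote reflection in the origin by a check. For each $a\in\mathbb R^n$, the measure $\mu*\delta_a-\check\mu*\delta_{-a}$ is odd and has first moment zero. By the hypothesis and (6.1),

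$$
0\le2J_0(\mu)-2\int\Phi\,d(\mu*\mu*\delta_{2a}).
$$

Average over $2a$ with density $\omega_R$ and use (6.2). This gives $J_0(\mu)\ge0$.

For a general balanced $\nu$, apply this to $\mu=\nu-\nu*\omega_R$, whose first moment is zero. We get

$$
0\le J_0(\nu)-2\int\Phi\,d(\nu*\check\nu*\omega_R)+\int\Phi\,d\big(\nu*\check\nu*(\omega*\check\omega)_R\big).
$$

Both integrals tend to zero by (6.2). □

**Proof of Theorem 4.** Suppose that $K$ is not conditionally positive definite. By Lemma 6.2, some finitely supported odd measure has $J<0$. The Gram matrix on its support commutes with the reflection, so it has an odd eigenvector $v$ with a negative eigenvalue. This vector is balanced, and $v_ig_v(p_i)<0$ at every point $p_i$ of its support. Thus $K$ reverses $v$, and Lemma 3.2 gives (2.2).

Now suppose that $K$ is non-reversing on every ball. By what we just proved, $J\ge0$ on balanced measures. If $J(\nu)=0$ for a nonzero balanced $\nu$, the Cauchy–Schwarz inequality applied to $\nu$ and $\delta_x-\delta_t$ shows that $g_\nu$ is constant on $\mathbb R^n$. For large $|a|$, the measure $\mu=\nu-\nu*\delta_a$ is then nonzero and balanced, with $g_\mu=0$. So $K$ reverses $\mu$, a contradiction.

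The converse holds because a reversed measure has $J\le0$. □

The last proof reduces from maximum cut, as Poljak and Rohn (1993) did for interval matrices.

**Proof of Theorem 5.** A sign pattern $s\ne0$ with entries in $\{0,1,-1\}$ certifies a reversal if the following linear system is feasible: $\sum_iv_i=0$, with $v_i=0$ where $s_i=0$, and with $s_iv_i\ge1$ and $s_i(Kv)_i\le0$ elsewhere. Every reversal has such a certificate, so the problem is in co-NP.

Given a simple graph on $N$ vertices and an integer $k\ge1$, it is NP-complete to decide whether the maximum cut size $\kappa$ is at least $k$ (Garey et al. 1976). Let $\Delta$ be the graph Laplacian. A bilinear form on a product of cubes attains its maximum at vertices, and $\Delta$ is positive semidefinite. By the Cauchy–Schwarz inequality,

$$
\max_{\theta,\theta'\in[0,1]^N}\theta^T\Delta\theta'=\max_{\theta\in\{0,1\}^N}\theta^T\Delta\theta=\kappa. \tag{6.3}
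$$

Let $\varepsilon=1/(16N^2)$, and define

$$
M=\begin{pmatrix}-1&0&\mathbf 1^T\\0&I&-\varepsilon\Delta\\ \mathbf 1&-\varepsilon\Delta&I\end{pmatrix},\qquad W=\operatorname{diag}\big(k-\tfrac12,\ \varepsilon^{-1}I,\ \varepsilon I\big),\qquad K=W^{-1}MW^{-1}.
$$

The matrix $\varepsilon\Delta$ has norm at most $\delta:=1/(8N)$ on both $\ell^2$ and $\ell^\infty$. So the lower right $2N\times2N$ block of $M$ is positive definite, and $K$ has exactly one negative eigenvalue.

The kernel $K$ reverses $Wv$ exactly when $v_i(Mv)_i\le0$ for all $i$. By positive definiteness of that block, a nonzero such $v$ has a nonzero first entry. We may scale it to $v=(-1,p,q)$. An inequality $u(u-r)\le0$ holds exactly when $u=\theta r$ for some $\theta\in[0,1]$. Hence the last $2N$ inequalities say that, for some $\theta,\theta'\in[0,1]^N$,

$$
p=\operatorname{diag}(\theta)\,\varepsilon\Delta q,\qquad q=\operatorname{diag}(\theta')(\mathbf 1+\varepsilon\Delta p). \tag{6.4}
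$$

Since $\delta<1$, this system has a unique solution for each $(\theta,\theta')$, and the solution depends continuously on $(\theta,\theta')$. It satisfies $\|q\|_\infty\le2$, $\|q-\theta'\|_\infty\le2\delta^2$ and $q\ge0$. In particular, the remaining inequality $-(1+\mathbf 1^Tq)\le0$ holds automatically.

The vector $Wv$ is balanced exactly when

$$
\ell(\theta,\theta'):=\varepsilon^{-1}\mathbf 1^Tp+\varepsilon\mathbf 1^Tq=k-\tfrac12 .
$$

By (6.4),

$$
|\ell(\theta,\theta')-\theta^T\Delta\theta'|\le4N^2\delta^2+2N\varepsilon<\tfrac14 .
$$

If $\kappa\le k-1$, then (6.3) shows that $\ell<k-\frac12$ everywhere. If $\kappa\ge k$, then $\ell$ exceeds $k-\frac12$ somewhere and vanishes at $\theta'=0$, so by continuity it takes the value $k-\frac12$. Thus $K$ is non-reversing if and only if $\kappa<k$. □
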